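\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage{times,microtype}
\usepackage[round]{natbib}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,urlcolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\def\R{\mathbb{R}}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\one{\mathbf{1}}
\def\score{\mathcal{S}}
\def\quant{\mathrm{Quantile}}
\def\d{\mathsf{d}}

\title{Weighted Conformal Coverage via the Smallest Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Tibshirani, Barber, Cand\`es, and Ramdas
that weighted conformal prediction is valid for weighted exchangeable data. The
idea is to list the data in the order that makes the conformal threshold
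smallest. The definition of a quantile, applied to this one ordering, bounds the
total weight of all orderings in which coverage fails, and integrating the bound
gives the theorem. The proof uses no conditional distribution, auxiliary
quantile, or rank inequality, and ties need no separate treatment.
\end{abstract}

\section{Introduction}

Let $Z_i=(X_i,Y_i) \in \R^d\times\R$, $i=1,\ldots,n+1$ be random points, and fix
$\alpha\in(0,1)$. From the first $n$ points we wish to form sets
\smash{$\widehat{C}_n(x)\subseteq\R$}, $x\in\R^d$, such that
\begin{equation}
\label{eq:goal}
\P\Big\{Y_{n+1}\in\widehat{C}_n(X_{n+1})\Big\}\geq 1-\alpha,
\end{equation}
with all $n+1$ points treated as random.

For exchangeable data this is accomplished by {\it conformal prediction}
\citep{vovk2005}. \citet{tibshirani2019} introduced a weighted version of the
method, and their main result (Theorem 2 there) is that it satisfies
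\eqref{eq:goal} whenever the data are {\it weighted exchangeable}. For later
treatments, see \citet{angelopoulos2024book,prinster2024,barber2025}. Here we
give a simpler proof of that theorem, in its full generality. The rest of this
section sets up notation and explains the idea. Section \ref{sec:shift} states
the result for covariate shift, Section \ref{sec:exch} proves the general
theorem, and Section \ref{sec:discuss} compares the proof with earlier ones.

\subsection{Quantiles}

For a distribution $G$ on finitely many points of $\R\cup\{\infty\}$, let
$\quant(1-\alpha;G)$ be the least $t\in\R\cup\{\infty\}$ such that
$G\{s: s\leq t\}\geq 1-\alpha$. Passing to the complement,
\begin{equation}
\label{eq:tail}
G\big\{s : s>\quant(1-\alpha;G)\big\}\leq\alpha.
\end{equation}
We will need nothing else about quantiles. We write $\delta_a$ for a unit mass at
$a$, and take all functions to be measurable.

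\subsection{Conformal prediction}

Write $Z=(Z_1,\ldots,Z_{n+1})$, and let $z=(z_1,\ldots,z_{n+1})$, with
$z_i=(x_i,y_i)$, be a possible value of $Z$. For a permutation $\sigma$ of
$1,\ldots,n+1$, let $z_\sigma=(z_{\sigma(1)},\ldots,z_{\sigma(n+1)})$. A {\it
score function} $\score$ assigns a real number to a point and a multiset of
points. The scores of $z$ are
$$
v_i(z)=\score(z_i,z_{-i}), \quad i=1,\ldots,n+1,
$$
where $z_{-i}$ is the multiset of the $z_j$ with $j\neq i$. A multiset has no
order, so
\begin{equation}
\label{eq:last}
v_{n+1}(z_\sigma)=v_{\sigma(n+1)}(z).
\end{equation}
Given nonnegative weights $p_1(z),\ldots,p_{n+1}(z)$ that sum to one, define the
{\it threshold}
\begin{equation}
\label{eq:threshold}
q(z)=\quant\bigg(1-\alpha;\,\sum_{i=1}^n p_i(z)\delta_{v_i(z)}
+p_{n+1}(z)\delta_\infty\bigg),
\end{equation}
and the {\it weighted conformal band}
\begin{equation}
\label{eq:band}
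\widehat{C}_n(x)=\Big\{y\in\R : v_{n+1}(z)\leq q(z)
\text{ at } z=\big(Z_1,\ldots,Z_n,(x,y)\big)\Big\}.
\end{equation}
Thus coverage fails exactly when $v_{n+1}(Z)>q(Z)$. Ordinary conformal
prediction has $p_i\equiv 1/(n+1)$, and split conformal prediction has a score
function that ignores its second argument.

The obstacle to proving \eqref{eq:goal} is that $q(z)$ depends on the order of
$z$. For example, take three points with scores $1,2,3$, equal weights, and
$\alpha=1/3$. The threshold is $2$ if the point with score $3$ comes last, and is
$3$ otherwise. The usual remedy is to replace $q$ by another quantile, or by a
p-value, that behaves better under permutations. We instead keep $q$ and look at
its smallest value over the orderings, here $2$. A point that fails to be covered
when it comes last must have a score above this value. But this value is itself a
quantile of the form \eqref{eq:threshold}, so such points have total weight at
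most $\alpha$.

\section{Covariate shift}
\label{sec:shift}

The best known application is to independent points with
\begin{equation}
\label{eq:shift}
Z_1,\ldots,Z_n\sim P=P_X\times P_{Y|X}, \qquad
Z_{n+1}\sim\widetilde{P}=\widetilde{P}_X\times P_{Y|X}.
\end{equation}
Here and below, if a formula for the weights has denominator zero, we set
$p_{n+1}(z)=1$ and $p_i(z)=0$ for $i\leq n$. At $z=Z$ this happens with
probability zero, so the convention has no effect on coverage.

\begin{corollary}[\citealp{tibshirani2019}, Corollary 1]
\label{cor:shift}
In the model \eqref{eq:shift}, suppose that \smash{$\widetilde{P}_X$} has a
density $w$ with respect to $P_X$. Then for every score function and every
$\alpha\in(0,1)$, the band \eqref{eq:band} with weights
\begin{equation}
\label{eq:shift_weights}
p_i(z)=\frac{w(x_i)}{\sum_{j=1}^{n+1}w(x_j)}, \quad i=1,\ldots,n+1,
\end{equation}
satisfies \eqref{eq:goal}.
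\end{corollary}

We deduce this from Theorem \ref{thm:main} in Section \ref{sec:cor_proof}.

\begin{remark}
In the language of testing, this result goes back to \citet[Theorem
2]{harrison2012}, who showed that a self-normalized importance sampling p-value
is valid once the weight of the observed point is included. His proof is by
change of measure. \citet{pournaderi2026} also observes, for the split method,
that one needs only the density of $Z$ with respect to $P^{n+1}$.
\end{remark}

\section{Weighted exchangeability}
\label{sec:exch}

We first recall the general model and its weights, and then prove the theorem and
the corollary.

\subsection{The model and its weights}

Let $\mu$ be a base measure on $(\R^d\times\R)^{n+1}$ that is invariant under
every map $z\mapsto z_\sigma$. For instance, $\mu$ can be the $(n+1)$-fold
product of a measure on $\R^d\times\R$, or any exchangeable distribution.

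\begin{definition}[\citealp{tibshirani2019}]
The points $Z_1,\ldots,Z_{n+1}$ are {\it weighted exchangeable}, with weight
functions $w_1,\ldots,w_{n+1}\geq 0$, if $Z$ has a $\mu$-density of the form
$$
f(z)=g(z)\prod_{j=1}^{n+1}w_j(z_j), \quad
\text{where $g(z_\sigma)=g(z)$ for all $z$ and $\sigma$}.
$$
\end{definition}

The conformal weights for this model are
\begin{equation}
\label{eq:weights}
p_i(z)=\frac{\sum_{\sigma:\sigma(n+1)=i}\prod_{j=1}^{n+1}w_j(z_{\sigma(j)})}
{\sum_\sigma\prod_{j=1}^{n+1}w_j(z_{\sigma(j)})}, \quad i=1,\ldots,n+1.
\end{equation}
Clearing the denominator and multiplying by $g(z)$ gives
\begin{equation}
\label{eq:share}
\sum_{\sigma:\sigma(n+1)=i}f(z_\sigma)=p_i(z)\sum_\sigma f(z_\sigma).
\end{equation}
This holds for every $z$, because a zero denominator forces $f(z_\sigma)=0$ for
all $\sigma$.

\subsection{Weighted conformal prediction}

\begin{theorem}[\citealp{tibshirani2019}, Theorem 2]
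\label{thm:main}
Let $Z_1,\ldots,Z_{n+1}$ be weighted exchangeable, with weight functions
$w_1,\ldots,w_{n+1}$. Then for every score function and every $\alpha\in(0,1)$,
the band \eqref{eq:band} with weights \eqref{eq:weights} satisfies
$$
\P\Big\{Y_{n+1}\in\widehat{C}_n(X_{n+1})\Big\}\geq 1-\alpha.
$$
\end{theorem}

\begin{proof}
We claim that for every $z$,
\begin{equation}
\label{eq:claim}
\sum_\sigma f(z_\sigma)\,\one\{v_{n+1}(z_\sigma)>q(z_\sigma)\}
\leq\alpha\sum_\sigma f(z_\sigma).
\end{equation}
Reordering $z$ only rearranges the terms of each sum, so we may assume that
$q(z)\leq q(z_\sigma)$ for all $\sigma$. Then by \eqref{eq:last} and
\eqref{eq:share}, the left side is at most
$$
\sum_\sigma f(z_\sigma)\,\one\{v_{\sigma(n+1)}(z)>q(z)\}
=\bigg(\sum_{i=1}^{n+1}p_i(z)\,\one\{v_i(z)>q(z)\}\bigg)\sum_\sigma f(z_\sigma).
$$
As $v_{n+1}(z)\leq\infty$, the factor in parentheses is at most the mass that the
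distribution in \eqref{eq:threshold} puts above $q(z)$, which is at most $\alpha$
by \eqref{eq:tail}. This proves the claim. Now integrate \eqref{eq:claim} against
$\mu$. By invariance each $\sigma$ contributes the same as the identity, so
$(n+1)!\,\P\{v_{n+1}(Z)>q(Z)\}\leq\alpha\,(n+1)!$.
\end{proof}

\begin{remark}
The sums run over permutations of indices, so tied scores and repeated data
points are covered as written. The ordering is chosen only inside the proof of
the pointwise inequality \eqref{eq:claim}, so it need not be unique, or
measurable in $z$.
\end{remark}

\begin{remark}
Invariance of the base measure is implicit in \citet{tibshirani2019}, where it
underlies the formula for the conditional distribution of $Z_{n+1}$. It cannot be
dropped. Every distribution has density $1$ with respect to itself, so without
invariance any data would be weighted exchangeable with $w_j\equiv 1$. Yet for
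$Y_1=\cdots=Y_n=0$, $Y_{n+1}=1$, score $|y|$, and $\alpha\geq 1/(n+1)$, the band
with equal weights never covers.
\end{remark}

\subsection{Proof of Corollary \ref{cor:shift}}
\label{sec:cor_proof}

Under \eqref{eq:shift}, $Z$ has density $f(z)=w(x_{n+1})$ with respect to
$\mu=P^{n+1}$. The points are therefore weighted exchangeable, with $g\equiv 1$,
$w_1=\cdots=w_n\equiv 1$, and $w_{n+1}(x,y)=w(x)$. The numerator in
\eqref{eq:weights} is $n!\,w(x_i)$, so the weights are those in
\eqref{eq:shift_weights}, and Theorem \ref{thm:main} applies. \qed

\section{Discussion}
\label{sec:discuss}

The proof has two steps: choose the ordering with the smallest threshold, and
average over permutations. The second step is classical. It is the argument of
\citet{hoeffding1952} for permutation tests (see also \citealp{hemerik2018}, and
\citealp{tibshirani2026} for conformal prediction as a permutation test), and
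\citet[Lemma 4]{harrison2012} uses it with importance weights. Our contribution
is the first step, which we have not seen used for this purpose. The earlier
proofs are not long, so the saving is modest in absolute terms. We describe it
below, and then note what else the argument gives.

\paragraph{Proofs by conditioning.}
\citet{tibshirani2019} compute the distribution of the test score given the
unordered data, writing out the case without ties. They apply \eqref{eq:tail} to
the auxiliary quantile
$$
q^*(z)=\quant\bigg(1-\alpha;\,\sum_{i=1}^{n+1}p_i(z)\delta_{v_i(z)}\bigg),
$$
and then show that $q^*$ can be exchanged for $q$. \citet{prinster2024} follow
the same plan. So do \citet[Chapter 7]{angelopoulos2024book}, who for independent
data justify the conditional distribution in a separate proposition.
\citet{barber2025} also condition, and pass to a p-value through a lemma relating
p-values to quantiles. The proof above needs neither the conditional distribution
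nor the passage to $q^*$ or to a p-value.

\paragraph{Proofs by averaging.}
The shortest alternatives we know avoid conditioning as well. One is to adapt
Harrison's proof. This requires rewriting the band in terms of a weighted
p-value, identifying the p-value of each reordered sample, and proving the rank
inequality
$$
\sum_k p_k\,\one\bigg\{\sum_i p_i\one\{v_i\geq v_k\}\leq\alpha\bigg\}\leq\alpha
$$
\citep[Lemma 3]{harrison2012}. The proof of that inequality also makes an
extremal choice, namely the smallest score whose upper tail has weight at most
$\alpha$, and it is the nearest precedent for ours.

The other is to run Hoeffding's argument with $q^*$, comparing the actual
threshold with a symmetric one as in \citet[Theorem 1]{angelopoulos2022risk}. One
must then introduce $q^*$, check that it does not depend on the order of $z$ (for
instance by proving $p_i(z_\sigma)=p_{\sigma(i)}(z)$), and check that
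$q^*\leq q$. In effect we use $\min_\sigma q(z_\sigma)$ in its place. A minimum
over orderings is symmetric and is at most $q$ by construction, and it obeys the
tail bound because it is one of the thresholds. As a result, our proof evaluates
the weights at a single ordering, and never compares the quantiles of two
explicit distributions.

\paragraph{Other densities and other losses.}
Weighted exchangeability was used only to obtain \eqref{eq:share}. For an
arbitrary $\mu$-density $f$, we can take \eqref{eq:share} as the definition of
the weights, and the same proof gives the extension due to \citet{prinster2024}.
More generally, let $L(z,t)\geq 0$ be nonincreasing in $t$, and let $q$ be any
rule, symmetric or not, such that
$$
\sum_\sigma f(z_\sigma)\,L\big(z_\sigma,q(z)\big)\leq\alpha\sum_\sigma f(z_\sigma)
\quad\text{for all $z$}.
$$
At an ordering that minimizes $q$, we have
$L(z_\sigma,q(z_\sigma))\leq L(z_\sigma,q(z))$ for every $\sigma$. Hence
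\eqref{eq:claim} holds with $L(z_\sigma,q(z_\sigma))$ in place of the indicator,
and integration gives $\E[L(Z,q(Z))]\leq\alpha$. This is a guarantee of the kind
studied in conformal risk control \citep{angelopoulos2022risk}.

\end{document}
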